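# Refining an arbitrary polyhedral relaxation of the second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Tal and Nemirovski, and then Glineur with explicit constants, approximate the second-order cone $\mathbb{L}^n$ with uniform accuracy $\epsilon$ using $\mathcal O(n\log\frac1\epsilon)$ linear inequalities. We prove a stronger, relative form of this theorem. Take any polyhedral relaxation of $\mathbb L^n$ described by $s$ inequalities, possibly with auxiliary variables. For $\epsilon\le\frac12$, its error can be multiplied by $\epsilon$ in every direction at once, with errors below a chosen threshold $\delta$ counted as $\delta$. The new relaxation uses $2s+\mathcal O(n\log\frac1\epsilon+\log\log\frac3\delta)$ inequalities. The uniform bound is the case where one starts from a half-space.

For $\epsilon\le\frac1{100}$, this determines up to an absolute constant factor the cost of tightening any direction-dependent tolerance that obeys a natural Lipschitz condition. We give applications to prescribed directions, changes of coordinates, quadratic objectives and cutting planes.

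**Keywords.** second-order cone optimization, polyhedral approximation, extended formulation, Moreau decomposition.

**Contents.** 1 Introduction. 2 Refining a relaxation of the second-order cone. 3 Applications. 4 Concluding remarks.

## 1 Introduction

A convex problem can be handed to a linear solver once its nonlinear constraints have been replaced by polyhedral ones. How useful this is depends on the number of inequalities needed and on the error they leave. We study this question for the following cone, always with $n\ge2$.

**Definition 1.1.** *The second-order cone and its $\epsilon$-relaxed version are*
$$\mathbb L^n=\{(r,x)\in\mathbb R\times\mathbb R^n\mid \|x\|\le r\},\qquad \mathbb L^n_\epsilon=\{(r,x)\mid \|x\|\le(1+\epsilon)r\},$$
*where $\|\cdot\|$ is the Euclidean norm. An $\epsilon$-approximation is a set lying between the two.*

We write $P^*=\{y\mid y^Tp\ge0\ \forall p\in P\}$ for the dual of a cone $P$, so that $(\mathbb L^n)^*=\mathbb L^n$. A *lift* of a cone is a system of homogeneous linear inequalities, possibly with auxiliary variables, whose solution set projects onto the cone. Equations need not be counted: for a cone with nonempty interior, they can be eliminated by solving for auxiliary variables.

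Ben-Tal and Nemirovski [BTN01] found $\epsilon$-approximations with lifts of $\mathcal O(n\log\frac1\epsilon)$ inequalities and showed that this order is necessary. The main theorem of Glineur [Gli00, Theorem 2.4] gives, for $\epsilon<\frac12$, a lift with at most
$$2+(n-1)\lceil5.3-\log_4\ln(1+\epsilon)\rceil\ \text{ variables},\qquad 2+2(n-1)\lceil4.3-\log_4\ln(1+\epsilon)\rceil\ \text{ inequalities}.\tag{1.1}$$
Later work treated all regular polygons and saved one inequality for some of them [KP11, FRT12, VGG17], and made the coefficients rational [Koc19].

These approximations start from nothing and are equally accurate in all directions. Often a relaxation is already at hand, for instance a pool of cuts, and it is very accurate where it matters. Vielma, Dunning, Huchette and Lubin [VDHL17] contrast the two approaches: the construction of [BTN01] is compact but does not lend itself to iterative improvement, whereas relaxations based on cuts are improvable but larger. Intersecting the two yields only the smaller of the two errors.

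We show that one can have the *product* of the two errors. Let $P$ be a polyhedral cone with $\mathbb L^n\subseteq P\subseteq\{r\ge0\}$ that has a lift with $s$ inequalities. Denote by $e_P(x)$ the amount by which $P$ underestimates the norm of a unit vector $x$. For $0<\epsilon\le\frac12$ and $0<\delta\le1$, our main result (Theorem 2.3) provides a cone $S$ with $\mathbb L^n\subseteq S\subseteq P$ and
$$e_S(x)\le\epsilon\max\{e_P(x),\delta\}\qquad\text{for all unit vectors }x,$$
using at most
$$2s+2n\Big(4+\log_4\frac1\epsilon\Big)+2\log_2\Big(1+\ln\frac1\delta\Big)$$
inequalities. No symmetry or other structure is required of $P$. To our knowledge, no such result was available before.

Taking $P=\{r\ge0\}$ and $\delta=1$ gives back the uniform bound $\mathcal O(n\log\frac1\epsilon)$. We do not lower the leading term of (1.1) in that case. The improvement is that essentially the same number of additional inequalities, plus a doubling of $s$, gains a factor $\epsilon$ from every starting point.

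Section 2 builds the refined relaxation and proves a matching lower bound. Section 3 derives four consequences, and Section 4 lists some open questions.

## 2 Refining a relaxation of the second-order cone

We first fix our measure of error.

**Definition 2.1.** *A relaxation is a polyhedral cone $P$ with $\mathbb L^n\subseteq P\subseteq\mathbb R_+\times\mathbb R^n$. We put*
$$\gamma_P(x)=\min\{r\mid(r,x)\in P\},\qquad e_P(x)=\|x\|-\gamma_P(x),$$
*and call $e_P$ the error of $P$.*

Both functions are positively homogeneous and take values in $[0,\|x\|]$. Since $(1,0)\in P$, the cone $P$ is the epigraph of $\gamma_P$. It is an $\epsilon$-approximation exactly when $e_P(x)\le\frac{\epsilon}{1+\epsilon}\|x\|$ for all $x$.

### 2.1 Principle

The construction has two steps.

a. **Extraction of the error.** Using $P$ together with its dual, we replace $x$ by a vector $z=(z_0,z')\in\mathbb R\times\mathbb R^n$ of the same norm, with $z_0\ge\gamma_P(x)$. Then $\|z'\|^2\le\|x\|^2-\gamma_P(x)^2$, so $z'$ is short wherever $P$ is accurate. This step introduces no error (Section 2.3).

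b. **Approximation of the remainder.** We account for $z'$ with *relative* accuracy $\epsilon$. A uniform approximation estimates $\|z'\|$ (Section 2.2). A three-dimensional cone, whose facets accumulate geometrically near one ray, then combines this estimate with $z_0$ (Section 2.4).

### 2.2 Folding and the uniform approximation

This section contains no new idea. The first lemma is the folding device of [BTN01], with the counts of [Gli00]; see also the reflection relations of [KP11]. We state it for hyperbolic as well as circular rotations.

**Lemma 2.1.** *Let $k\ge1$ and $\theta>0$. Let $(f,g)$ be $(\cosh,\sinh)$, or be $(\cos,\sin)$ with $\theta\le\pi/2^k$. The cone of triples $(\rho,\alpha,\beta)$ satisfying the $2^k$ inequalities*
$$\alpha f(j\theta)+\beta g(j\theta)\le\rho\qquad(j\text{ odd},\ |j|<2^k)$$
*has a lift with $2k$ inequalities and $k-1$ auxiliary variables.*

*Proof.* The case $k=1$ is immediate. Let $k\ge2$. Since $g(j\theta)\ge0$ for $0<j<2^k$, the system holds if and only if some $\beta'$ satisfies
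$$\beta'\ge\beta,\qquad\beta'\ge-\beta,\qquad\alpha f(j\theta)+\beta'g(j\theta)\le\rho\quad(j\text{ odd},\ 0<j<2^k).$$
Write $j=2^{k-1}+i$, where $i$ is odd and $|i|<2^{k-1}$. The addition formulas turn the last group into $\alpha''f(i\theta)+\beta''g(i\theta)\le\rho$. Here $\alpha''$ and $\beta''$ are linear forms in $(\alpha,\beta')$ that do not depend on $i$. We conclude by induction. □

In the circular case with $\theta=\pi/2^k$, this cone contains $\mathbb L^2$ and its points satisfy $\rho\ge\cos(\pi/2^k)\,\|(\alpha,\beta)\|$. The decomposition used in [BTN01, Gli00] now gives the uniform approximation.

**Theorem 2.1.** *For $0<\lambda\le\frac12$ there is a relaxation $U_\lambda$ with $\gamma_{U_\lambda}(x)\ge e^{-\lambda}\|x\|$. It has a lift with $n+\sigma_0$ variables and $2\sigma_0$ inequalities, where*
$$\sigma_0\le(n-1)\Big(3.24+\log_4\frac1\lambda\Big).$$

*Proof.* Start from the list $x_1,\dots,x_n$. At stage $j=1,2,\dots$, split the current list into pairs, leaving one entry unchanged if its length is odd. Replace each pair $(\alpha,\beta)$ by a new variable $\rho$, constrained by the circular cone of Lemma 2.1 with
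$$k=u_j=\Big\lceil\log_2\frac{3\pi}4+\frac j2+\log_4\frac1\lambda\Big\rceil,\qquad\theta=\frac\pi{2^{u_j}}.$$
The last remaining variable is $r$. Choosing exact norms for the intermediate variables shows that every point of $\mathbb L^n$ is feasible.

At any feasible point, the norm of the list after stage $j$ is at least $\cos(\pi/2^{u_j})$ times its previous norm, and $r\ge0$. The function $-t^{-2}\ln\cos t$ has nonnegative Taylor coefficients and equals $8\pi^{-2}\ln2<\frac9{16}$ at $t=\frac\pi4$. As $\pi/2^{u_j}\le\frac43\sqrt{\lambda2^{-j}}<\frac\pi4$, we get $-\ln\cos(\pi/2^{u_j})\le\lambda2^{-j}$. Summing over $j$ gives $r\ge e^{-\lambda}\|x\|$.

A pair at stage $j$ contributes $u_j$ variables and $2u_j$ inequalities. There are $n-1$ pairs in total, of which $\lceil n/2^j\rceil-1\le(n-1)2^{-j}$ come after stage $j$. The stage numbers of all pairs therefore sum to at most $2(n-1)$. The bound follows from $\log_2\frac{3\pi}4<1.24$. □

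With $\lambda=\ln(1+\epsilon)$ this implies (1.1). The smaller additive constants come only from the accounting, and do not improve on the optimized sizes computed numerically in [Gli00].

### 2.3 Extracting the error of a relaxation

A fold reflects a point in a hyperplane when it lies on the wrong side. We replace the half-space by the whole cone $P$, and reflect $(0,x)$ through its nearest point in $P$. Moreau's decomposition [Mor62] shows that this preserves the norm. The conditions defining the nearest point are linear except for one orthogonality relation, and dropping that relation can only increase the norm. This suggests the polyhedral set
$$M_P=\big\{(x,z)\in\mathbb R^n\times\mathbb R^{n+1}\ \big|\ z=(0,x)+2p^*\text{ for some }p^*\in P^*\text{ with }(0,x)+p^*\in P\big\}.$$
We write $z=(z_0,z')$.

**Theorem 2.2.** *Let $P$ be a relaxation that has a lift with $s$ inequalities.*

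a. *Every $(x,z)\in M_P$ satisfies $\|z\|\ge\|x\|$ and $z_0\ge\gamma_P(x)$.*

b. *For every $x$ there is a $z$ with $(x,z)\in M_P$ and $\|z\|=\|x\|$.*

c. *The set $M_P$ is described by $2s$ homogeneous inequalities in $x$ and $s$ further variables, with $z$ a linear function of these.*

*Proof.* a. Put $p=(0,x)+p^*$. Then $z=p+p^*$ and $(0,x)=p-p^*$, so
$$\|z\|^2-\|x\|^2=4\,p^Tp^*\ge0.\tag{2.1}$$
Write $p^*=(\mu,v)$. From $\mathbb L^n\subseteq P$ we get $P^*\subseteq\mathbb L^n$, and hence $(\mu,-v)\in\mathbb L^n\subseteq P$. It follows that
$$(z_0,x)=(2\mu,x)=p+(\mu,-v)\in P,$$
which means that $z_0\ge\gamma_P(x)$.

b. Let $p$ be the point of $P$ nearest to $(0,x)$, and put $p^*=p-(0,x)$. Optimality gives $p^{*T}(\bar p-p)\ge0$ for all $\bar p\in P$. The choices $\bar p=0$ and $\bar p=2p$ yield $p^Tp^*=0$, and then $p^*\in P^*$. Now apply (2.1).

c. Write $P=\{p\mid\exists w,\ Ap+Bw\ge0\}$ with $s$ rows. Deleting dependent columns, we may assume that $B$ has $\ell$ linearly independent columns. By the Farkas lemma,
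$$P^*=\{A^Ty\mid y\ge0,\ B^Ty=0\}.$$
Thus $M_P$ is described by
$$y\ge0,\qquad A\big((0,x)+A^Ty\big)+Bw\ge0,$$
with $z=(0,x)+2A^Ty$. Here $w$ has $\ell$ coordinates and $y$ ranges over $\ker B^T$, which has dimension $s-\ell$. □

### 2.4 A graded approximation of $\mathbb L^2$

Fix $0<\epsilon\le\frac12$ and $0<\delta\le\Delta\le1$. Put
$$\kappa=\frac{\sqrt\epsilon}4,\qquad\eta=\sqrt{\frac\delta2},\qquad k=\Big\lceil\log_2\frac{1+\ln(\Delta/\delta)}\kappa\Big\rceil,\qquad w_j=\eta\,(e^{j\kappa}-1),$$
and define
$$G=\big\{(r,z_0,t)\ \big|\ (1-w_j^2)z_0+2w_jt\le(1+w_j^2)r\quad\forall\,0\le j<2^k\big\}.$$
The vector $(1-w^2,2w)$ has norm $1+w^2$, so $G$ contains $\mathbb L^2$. The inequality with $j=0$ reads $z_0\le r$.

**Lemma 2.2.** *The cone $G$ has a lift with $2k$ inequalities and $k-1$ auxiliary variables. If $(r,z_0,t)\in G$ satisfies*
$$1-\Delta\le z_0\le1\qquad\text{and}\qquad t\ge\Big(1-\frac{3\epsilon}8\Big)\sqrt{1-z_0^2},$$
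*then $1-r\le\epsilon\max\{1-z_0,\delta\}$.*

*Proof.* Inequality $j$ is $(r-z_0)-2tw_j+(r+z_0)w_j^2\ge0$. In terms of $y_j=w_j+\eta=\eta e^{j\kappa}$ it becomes
$$A_0\,y_j^{-1}+A_1+A_2\,y_j\ge0,$$
where $A_0,A_1,A_2$ are linear forms in $(r,z_0,t)$ that do not depend on $j$. Put $\theta=\kappa/2$ and $i=2j+1-2^k$. Then $y_j$ is a fixed positive multiple of $e^{i\theta}$, and $i$ runs through the odd integers with $|i|<2^k$. The hyperbolic case of Lemma 2.1 gives the lift.

For the second claim, write $z_0=\frac{1-\omega^2}{1+\omega^2}$ with $\omega\in[0,1]$. Then
$$\sqrt{1-z_0^2}=\frac{2\omega}{1+\omega^2},\qquad\omega^2\le\frac{2\omega^2}{1+\omega^2}=1-z_0\le\Delta.$$
Consequently
$$0\le\ln\frac{\omega+\eta}\eta\le\ln\big(1+\sqrt{2\Delta/\delta}\big)<1+\ln\frac\Delta\delta\le2^k\kappa.$$
So $j=\lfloor\kappa^{-1}\ln\frac{\omega+\eta}\eta\rfloor$ is one of the indices defining $G$, and $w=w_j$ satisfies
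$$0\le w\le\omega,\qquad\omega-w\le(1-e^{-\kappa})(\omega+\eta)\le\kappa(\omega+\eta).$$
Inserting the lower bound on $t$ into inequality $j$, we find
$$1-r\le\frac{2(\omega-w)^2+\frac32\epsilon\,w\omega}{(1+w^2)(1+\omega^2)}\le\frac{4\kappa^2(\omega^2+\eta^2)+\frac32\epsilon\,\omega^2}{1+\omega^2}.$$
Let $m=\max\{1-z_0,\delta\}$. Both $\frac{\omega^2}{1+\omega^2}$ and $\eta^2$ are at most $\frac m2$. Hence $1-r\le4\kappa^2m+\frac34\epsilon m=\epsilon m$. □

### 2.5 The refined relaxation

The three ingredients combine into our main result. The value $\Delta=1$ is admissible for every relaxation.

**Theorem 2.3.** *Let $n\ge2$, $0<\epsilon\le\frac12$ and $0<\delta\le\Delta\le1$. Let $P$ be a relaxation that has a lift with $s$ inequalities and satisfies $e_P(x)\le\Delta\|x\|$ for all $x$. Then there is a relaxation $S\subseteq P$ such that*
$$e_S(x)\le\epsilon\,\max\{e_P(x),\ \delta\|x\|\}\qquad\forall x\in\mathbb R^n.\tag{2.2}$$
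*It has a lift with $n+\sigma$ variables and $2\sigma$ inequalities, where*
$$\sigma\le s+n\Big(4+\log_4\frac1\epsilon\Big)+\log_2\Big(1+\ln\frac\Delta\delta\Big).$$

*Proof.* Put $\lambda=3\epsilon/8$. Let $S$ be the set of pairs $(r,x)$ for which there exist $z=(z_0,z')$ and $t$ with
$$(x,z)\in M_P,\qquad(t,z')\in U_\lambda,\qquad(r,z_0,t)\in G.\tag{2.3}$$

If $(r,x)\in\mathbb L^n$, take $z$ from Theorem 2.2b and $t=\|z'\|$. Then $(t,z')\in\mathbb L^n$ and $(r,z_0,t)\in\mathbb L^2$, so (2.3) holds. Conversely, (2.3) implies $r\ge z_0\ge\gamma_P(x)$. This proves $\mathbb L^n\subseteq S\subseteq P$.

By homogeneity it suffices to prove (2.2) for $\|x\|=1$. Take a solution of (2.3) with $r=\gamma_S(x)$. By Theorem 2.2a,
$$1-\Delta\le1-e_P(x)\le z_0\le r\le1\qquad\text{and}\qquad\|z'\|\ge\sqrt{1-z_0^2}.$$
Theorem 2.1 gives $t\ge(1-\lambda)\|z'\|$. Lemma 2.2 therefore applies, and
$$e_S(x)=1-r\le\epsilon\max\{1-z_0,\delta\}\le\epsilon\max\{e_P(x),\delta\}.$$

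It remains to count. We substitute for $z$ the linear expression of Theorem 2.2c. Besides $x$, the three parts of (2.3) then use $s$ variables, $\sigma_0$ variables including $t$, and $k$ variables including $r$. Each part has twice as many inequalities. So $\sigma=s+\sigma_0+k$. Since $3.24+\log_4\frac83<4$, we have
$$\sigma_0\le(n-1)\Big(4+\log_4\frac1\epsilon\Big),\qquad k\le3+\log_4\frac1\epsilon+\log_2\Big(1+\ln\frac\Delta\delta\Big).\qquad\square$$

Table 1 sets this result against the two direct ways of using the uniform approximation.

Table 1: Ways of improving a relaxation $P$ that has $s$ inequalities.

| Method | Error bound at a unit vector $x$ | Inequalities |
|---|---|---|
| Intersect $P$ with [Gli00] at accuracy $\epsilon$ | $\min\{e_P(x),\epsilon\}$ | $s+\mathcal O(n\log\frac1\epsilon)$ |
| Replace $P$ by [Gli00] at accuracy $\epsilon\delta$ | $\epsilon\delta$ | $\mathcal O(n\log\frac1\epsilon+n\log\frac1\delta)$ |
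| Theorem 2.3 | $\epsilon\max\{e_P(x),\delta\}$ | $2s+\mathcal O(n\log\frac1\epsilon+\log\log\frac3\delta)$ |

The first method guarantees no gain where $e_P(x)\le\epsilon$. The second does achieve (2.2), but pays $n\log\frac1\delta$ for the threshold instead of $\log\log\frac3\delta$.

### 2.6 Optimality of the refinement

Each facet of a relaxation $P$ has its normal in $P^*\subseteq\mathbb L^n$, so it can be written $a^Tx\le r$ with $\|a\|\le1$. The function $\gamma_P$ is the maximum of these forms $a^Tx$. For $\|a\|\le1$, let $\tilde a=(a,\sqrt{1-\|a\|^2})$, a unit vector of $\mathbb R^{n+1}$. Then
$$2(1-a^Tx)=\|\tilde x-\tilde a\|^2\ge\|x-a\|^2\qquad\text{whenever }\|x\|=1.\tag{2.4}$$
On the unit sphere, $\sqrt{2e_P}$ is thus a minimum of distance functions, and so it is $1$-Lipschitz. We ask the same of the errors we wish to prescribe.

**Definition 2.2.** *A tolerance is a function $\tau$ from the unit sphere of $\mathbb R^n$ to $(0,1]$ such that $\sqrt{2\tau}$ is $1$-Lipschitz for the Euclidean distance. We denote by $q(\tau)$ the least number of inequalities in a lift of a relaxation whose error is at most $\tau$ on the unit sphere.*

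Constants in $(0,1]$ are tolerances, as is $\max\{e_P,\delta\}$ for any relaxation $P$. The next theorem shows that Theorem 2.3 has the right order for each individual tolerance. Its lower bound is a local form of the counting argument of [BTN01].

**Theorem 2.4.** *Let $n\ge2$ and $0<\epsilon\le\frac1{100}$, and let $\tau$ be a tolerance with minimum $\delta$ and maximum $\Delta$. Then, with absolute implied constants,*
$$q(\epsilon\tau)=\Theta\Big(q(\tau)+n\log\frac1\epsilon+\log\Big(1+\ln\frac\Delta\delta\Big)\Big).$$

*Proof.* For the upper bound, apply Theorem 2.3 to a relaxation attaining $q(\tau)$, and note that $\max\{e_P,\delta\}\le\tau$ on the sphere.

For the lower bound, let $S$ attain $q=q(\epsilon\tau)$. Clearly $q\ge q(\tau)$. Distinct faces of $S$ have distinct faces of the lift as preimages, so $S$ has at most $2^q$ facets.

Put $h=\sqrt{2\tau}$, and assign to each unit vector $x$ a facet with $a^Tx=\gamma_S(x)$. By (2.4), $\|x-a\|\le\sqrt\epsilon\,h(x)$. Two unit vectors are therefore assigned different facets as soon as
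$$\|x-x'\|>\sqrt\epsilon\,\big(h(x)+h(x')\big).\tag{2.5}$$

Let $J=\lfloor\log_{16}(\Delta/\delta)\rfloor$ and $h_j=4^j\sqrt{2\delta}$ for $0\le j\le J$. The sphere is connected, so $h(x_j)=h_j$ for some unit vector $x_j$. On the cap $C_j$ of unit vectors within distance $h_j/2$ of $x_j$, we have $\frac12h_j\le h\le\frac32h_j$.

Since $h_j\le\sqrt2$, the orthogonal projection of $C_j$ onto $x_j^\perp$ is an $(n-1)$-dimensional ball of radius
$$\frac{h_j}2\sqrt{1-\frac{h_j^2}{16}}\ge\frac37h_j.$$
Choose a maximal subset of this ball with mutual distances greater than $3\sqrt\epsilon\,h_j$. Balls of that radius around its points form a covering, so by comparing volumes it has at least $(7\sqrt\epsilon)^{-(n-1)}$ elements. Their preimages in $C_j$ satisfy (2.5) pairwise.

If $x\in C_j$ and $x'\in C_{j'}$ with $j<j'$, then $h(x')\ge\frac43h(x)$, and so
$$\|x-x'\|\ge h(x')-h(x)\ge\tfrac17\big(h(x)+h(x')\big).$$
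Hence (2.5) also holds across caps. We obtain $2^q\ge(J+1)(7\sqrt\epsilon)^{-(n-1)}$, that is,
$$q\ge(n-1)\log_4\frac1{49\epsilon}+\log_2(J+1).$$
For $\epsilon\le\frac1{100}$ the first term is $\Omega(n\log\frac1\epsilon)$. Finally $1+\ln\frac\Delta\delta\le4(J+1)$, so $\log_2(1+\ln\frac\Delta\delta)\le q+2$. Each of the three terms in the statement is thus $\mathcal O(q)$. □

## 3 Applications

Throughout this section $0<\epsilon\le\frac12$ and $0<\delta\le1$, and we use Theorem 2.3 with $\Delta=1$. The refinement of a relaxation with $s$ inequalities then has at most $2s+Q(\epsilon,\delta)$ inequalities, where
$$Q(\epsilon,\delta)=n\Big(8+\log_2\frac1\epsilon\Big)+2\log_2\Big(1+\ln\frac1\delta\Big).$$

### 3.1 Prescribed directions

Say that a nonempty polytope $D$ has *size at most $m$* if it is an affine image of a polyhedron defined by $m$ inequalities. The convex hull of $m$ points is an example. If $D$ lies in the unit ball, then
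$$P_D=\{(r,x)\mid r\ge0,\ r\ge a^Tx\ \ \forall a\in D\}$$
is a relaxation, and it has a lift with $m+2$ inequalities. Indeed, write $D=\{Cy+d\mid My\le b\}$. By linear programming duality, the constraints indexed by $D$ hold if and only if $r\ge d^Tx+b^T\mu$ for some $\mu\ge0$ with $M^T\mu=C^Tx$.

**Corollary 3.1.** *Let $\mathcal A$ be a nonempty finite set of unit vectors whose convex hull has size at most $m$. There is a relaxation $S$, with a lift of at most $2m+4+Q(\epsilon,\delta)$ inequalities, whose error vanishes on $\mathcal A$ and satisfies*
$$e_S(x)\le\epsilon\max\Big\{\tfrac12\min_{a\in\mathcal A}\|x-a\|^2,\ \delta\Big\}\qquad\text{for all unit vectors }x.$$

*Proof.* Let $D=\operatorname{conv}\mathcal A$. For a unit vector $x$ and $a\in\mathcal A$ we have $e_{P_D}(x)\le1-a^Tx=\frac12\|x-a\|^2$. Apply Theorem 2.3. The error vanishes on $\mathcal A$ because $S\subseteq P_D$. □

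Each prescribed direction thus costs two inequalities, whatever the dimension. Structured sets cost less. All $2^n$ normalized sign vectors are covered with $m=2n$. For $n=2$ one can always take $m\le24\sqrt{|\mathcal A|}$, since a polygon with $N$ vertices on a circle has size at most $24\sqrt N$ [KSZ22].

### 3.2 Changes of coordinates

For $\|a\|<1$, consider a hyperbolic rotation of $\mathbb R^{n+1}$ that preserves $r^2-\|x\|^2$ and has first coordinate $(r-a^Tx)/\sqrt{1-\|a\|^2}$. It leaves $\mathbb L^n$ invariant, but not $\mathbb L^n_\epsilon$. The preimage of the latter is
$$\mathbb L^n_\epsilon(a)=\big\{(r,x)\ \big|\ r\ge a^Tx,\ \ (\|x\|^2-r^2)(1-\|a\|^2)\le(2\epsilon+\epsilon^2)(r-a^Tx)^2\big\}.$$
So the notion of $\epsilon$-approximation depends on the coordinates in which a conic constraint is written. Meeting $m$ such requirements by intersecting copies of the uniform approximation multiplies its size by $m$. An additive cost is enough.

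**Corollary 3.2.** *Let $D$ be a polytope of size at most $m$ whose points satisfy $\|a\|\le1-\delta$. There is a relaxation $S$, with a lift of at most $2m+4+Q(\epsilon/3,\delta)$ inequalities, such that $S\subseteq\mathbb L^n_\epsilon(a)$ for every $a\in D$.*

*Proof.* Refine $P_D$ with parameter $\epsilon/3$. Let $(r,x)\in S$ and $a\in D$. As $S\subseteq P_D$, we have $r\ge a^Tx$. The other condition is obvious when $r\ge\|x\|$, so we may assume $r<\|x\|=1$.

The number $g=1-a^Tx$ satisfies $g\ge e_{P_D}(x)$ and $g\ge1-\|a\|\ge\delta$. Hence $1-r\le\epsilon g/3$, and
$$(1-r^2)(1-\|a\|^2)\le\tfrac43\epsilon g^2\le2\epsilon\big(1-\tfrac\epsilon3\big)^2g^2\le2\epsilon(r-a^Tx)^2.\qquad\square$$

### 3.3 Quadratic objectives

A quadratic term $\|y\|^2$ with $y\in\mathbb R^{n-1}$ is modelled by $r+v$, subject to $(r,v,y)\in\mathbb L^n$ and $r-v=1$. Glineur [Gli00, Section 2.9] observes that a polyhedral approximation cannot keep the relative error of this model small for all $y$. It can, however, do so on a doubly exponential range.

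**Corollary 3.3.** *For $R\ge1$ there is a relaxation $S$, with a lift of $\mathcal O(n\log\frac1\epsilon+\log\log3R)$ inequalities, such that*
$$(r,v,y)\in S,\quad r-v=1,\quad\|y\|\le R\qquad\Longrightarrow\qquad r+v\ge(1-\epsilon)\|y\|^2-2\epsilon.$$

*Proof.* Refine $P=\{r\ge0,\ r\ge v\}$ with $\delta=2/(1+R^2)$. Put $\rho=\|(v,y)\|$. If $r\ge\rho$, then $r+v=r^2-v^2\ge\|y\|^2$.

Otherwise $d=\rho-v>1$ and $\rho+v=\|y\|^2/d$. Thus $2\rho\le d(1+R^2)$, that is, $\delta\rho\le d$. Also $e_P(v,y)\le d$. By (2.2) we get $d-1=\rho-r\le\epsilon d$, so $d\le1/(1-\epsilon)$. The claim follows from $r+v=1-d+\|y\|^2/d$. □

### 3.4 Cutting planes

Consider the problem
$$\nu=\min\big\{c^T\xi\ \big|\ \xi\in F,\ \ (r_i,x_i)\in\mathbb L^{n_i}\ \ \forall\,1\le i\le K\big\},$$
where $F$ is a polytope and each $(r_i,x_i)$ is an affine function of $\xi$. We assume that some point of $F$ satisfies all conic constraints strictly. Lagrangian duality then provides $\mu_i\ge0$ and $\|a_i^*\|\le1$ such that
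$$\nu-c^T\xi\le\sum_{i=1}^K\mu_i\big(a_i^{*T}x_i-r_i\big)\qquad\forall\xi\in F.\tag{3.1}$$
If every cone is replaced by a relaxation with uniform error $\delta/9$, an optimal solution of the resulting linear problem satisfies
$$0\le\nu-c^T\xi\le\frac\delta9\sum_{i=1}^K\mu_i\|x_i\|.\tag{3.2}$$
This takes on the order of $(\sum_in_i)\log\frac2\delta$ inequalities.

The following variant of Kelley's method [Kel60] reaches the same guarantee without multiplying the dimension by $\log\frac2\delta$. Start with $\mathcal A_i=\{0\}$ for all $i$, and repeat these two steps.

a. Replace cone $i$ by the refinement of $\{r\ge a^Tx\ \forall a\in\mathcal A_i\}$ with parameters $\epsilon=\frac19$ and $\delta$. Solve the resulting linear problem.

b. For each $i$ with $x_i\ne0$, add $x_i/\|x_i\|$ to $\mathcal A_i$.

**Theorem 3.1.** *Under the above assumptions, (3.2) fails in at most $K(2+\log_4\frac1\delta)$ rounds. In the first round in which it holds, the linear problem has $\mathcal O(\sum_in_i+K^2\log\frac2\delta)$ inequalities besides those of $F$.*

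*Proof.* Each linear problem is a relaxation with $\xi\in F$, so it has an optimal solution, and $c^T\xi\le\nu$. With the notation of (2.4), let
$$d_i=\min_{a\in\mathcal A_i}\|\tilde a-\tilde a_i^*\|.$$
These numbers never increase, and initially $d_i\le\sqrt2$.

Suppose that (3.2) fails. For $x_i\ne0$ put $u_i=x_i/\|x_i\|$ and $e_i=\min_{a\in\mathcal A_i}(1-a^Tu_i)$. By (2.2),
$$r_i\ge\|x_i\|\big(1-\tfrac19\max\{e_i,\delta\}\big).$$
The terms of (3.1) with $x_i=0$ are nonpositive. So some index $i$ with $x_i\ne0$ has
$$\tfrac19\max\{e_i,\delta\}-\big(1-a_i^{*T}u_i\big)>\tfrac\delta9.$$
It follows that $e_i>\delta$ and $1-a_i^{*T}u_i<e_i/9$. By (2.4) and the triangle inequality,
$$3\|\tilde u_i-\tilde a_i^*\|<\sqrt{2e_i}\le\|\tilde u_i-\tilde a_i^*\|+d_i.$$
Therefore $d_i>\frac23\sqrt{2\delta}$ and $\|\tilde u_i-\tilde a_i^*\|<d_i/2$, and step b at least halves $d_i$.

If this is the $j$-th such event for the index $i$, then $\frac23\sqrt{2\delta}<\sqrt2\cdot2^{1-j}$, so $j<2+\log_4\frac1\delta$. Summing over $i$ bounds the number of failures. Each round adds at most $2K$ inequalities, which gives the size bound. □

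For a single cone, the number of rounds is $\mathcal O(\log\frac2\delta)$ in every dimension, and the size is $\mathcal O(n+\log\frac2\delta)$.

## 4 Concluding remarks

The uniform approximation theorem of [BTN01, Gli00] extends to a statement about every polyhedral relaxation of the second-order cone. After a doubling of the relaxation's size, $\mathcal O(n\log\frac1\epsilon)$ further inequalities multiply its error by $\epsilon$, down to a threshold that enters the size only through a double logarithm. The step that makes this possible is Theorem 2.2, which turns any relaxation into an exact, norm-preserving fold.

Several questions remain. Theorem 2.4 leaves the constant factors open. In particular, we do not know whether $2s$ can be replaced by $(1+o(1))s$. Nor do we know whether the leading term $(n-1)\log_2\frac1\epsilon$ in the number of inequalities of the uniform approximation is optimal. Finally, we have carried out no computational experiments. The coefficients of $G$ become large when $\delta$ is small, and the effect of this on linear solvers would have to be tested.
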